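\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\proj}{\operatorname{proj}}

\title{The exact worst-case bias of stochastic proximal estimators\\
via two-sided radial dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
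\maketitle

\begin{abstract}
The barycentric estimator of a proximal point replaces the minimizer of the
proximal objective by the mean of its Gibbs measure at temperature $\delta$.
For a $\mu$-strongly convex objective on $\R^n$, Contador, P\'erez-Aros and
Vilches bounded the bias by $c_n\sqrt{\delta/\mu}$, where $c_n$ is the mean
length of a standard Gaussian vector. We determine the exact worst-case bias
when the curvature of the objective lies between $\mu$ and $L$, for all $n$,
$\delta$ and $L$; their theorem is the endpoint $L=\infty$. For finite $L$ the
worst case is attained by a quadratic plus a multiple of the squared distance to
a circular cone. Its value is at most $c_n\sqrt\delta\,(\mu^{-1/2}-L^{-1/2})$
and at least $1-1/n$ times this number. The result comes from an abstract
comparison theorem for two radial profiles, which also gives optimal directional
tail bounds. For nonsmooth objectives and for projections, we find the exact
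worst-case bias as a function of the normalizing constant.
\end{abstract}

\section{Introduction}

Many optimization methods repeatedly evaluate the proximal point
$\prox_{\lambda f}(x)$, that is, the minimizer of
$F_x(y):=f(y)+\frac1{2\lambda}\|y-x\|^2$. When only values of $f$ are available,
one can use instead the barycenter
\begin{equation}\label{eq:estimator}
m_\delta(x):=
\frac{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[Ye^{-f(Y)/\delta}\big]}
     {\E_{Y\sim\mathcal N(x,\delta\lambda I)}\big[e^{-f(Y)/\delta}\big]},
\qquad \delta>0 .
\end{equation}
The points $m_\delta(x)$ and $\prox_{\lambda f}(x)$ are the mean and the mode of
the density proportional to $e^{-F_x/\delta}$. This paper determines how far
apart they can be.

For convex $f$, the map \eqref{eq:estimator} was studied as a posterior mean by
Darbon and Langlois \cite{DL}. Osher, Heaton and Wu Fung \cite{OHF} proposed it
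as a zeroth-order method under the name HJ-Prox, and \cite{TFHO} placed it in a
general theory of Laplace approximations. Suppose that $f$ is $\rho$-weakly
convex and $\mu:=1/\lambda-\rho>0$. Morales, P\'erez-Aros and Vilches
\cite[Theorem~3.1]{MPV} bounded the bias by $\sqrt{n\delta/\mu}$; see
\cite{DL,DCF} for the convex case. Contador, P\'erez-Aros and Vilches
\cite[Theorem~5.1]{CPV} then used a radial dominance principle to prove
\begin{equation}\label{eq:CPV}
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le c_n\sqrt{\frac\delta\mu},
\qquad
c_n:=\sqrt2\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)} .
\end{equation}
Indicators of thin circular cones, an example from \cite{MPV}, show that no
smaller bound depends only on $n$, $\mu$ and $\delta$.

These examples have infinite curvature. If the curvature of $F_x$ is at most
$L$, then \eqref{eq:CPV} may be far from the truth: for $L=\mu$ the bias is
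zero. Some estimates that use smoothness are known. A Lipschitz Hessian gives a
bias of order $\delta$ \cite[Theorem~4.1]{MPV}, and a Lipschitz gradient gives
stationarity bounds through the Poincar\'e inequality \cite[Section~3]{NLMV}.
To our knowledge, the worst case for $\mu<L<\infty$ has not been determined.

Our main result is that this worst case equals $\sqrt\delta\,B_n(\mu,L)$, where,
for $n\ge2$,
\begin{equation}\label{eq:B}
B_n(\mu,L):=c_n\max_{0\le\alpha\le\pi/2}
\frac{\int_0^\pi w_\alpha(\theta)^{-(n+1)/2}\cos\theta\,\sin^{n-2}\theta\,d\theta}
     {\int_0^\pi w_\alpha(\theta)^{-n/2}\sin^{n-2}\theta\,d\theta},
\end{equation}
with
\[
w_\alpha(\theta):=\mu+(L-\mu)\sin^2\big([\theta-\alpha]_*\big),
\qquad [t]_*:=\min\{\max\{t,0\},\pi/2\},
\]
and $B_1(\mu,L):=c_1(\mu^{-1/2}-L^{-1/2})$. As a consequence, \eqref{eq:CPV}
improves to
\begin{equation}\label{eq:simple}
\|m_\delta(x)-\prox_{\lambda f}(x)\|
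\le c_n\sqrt\delta\,\Big(\frac1{\sqrt\mu}-\frac1{\sqrt L}\Big).
\end{equation}

The proof of \eqref{eq:CPV} bounds the norm of the mean by the mean of the norm.
This step discards the cancellation between different directions, so it cannot
give a bound that vanishes at $L=\mu$. We keep track of the directions as
follows. On each sphere centered at the proximal point, we replace each sublevel
set of the objective by a spherical cap. The isoperimetric inequality shows that
the apertures of these caps are monotone in suitable coordinates. The
Fortuin--Kasteleyn--Ginibre (FKG) inequality then compares the resulting measure
with a mixture of measures associated with circular cones. Cap symmetrization
and both inequalities are classical. The use of radial profiles is taken from
\cite{CPV}, and our extremal functions are Moreau regularizations of the cone
example of \cite{MPV}.

\subsection*{Our contributions}

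\begin{itemize}
\item We prove a comparison theorem for energies, not necessarily convex, that
satisfy a two-sided dominance condition. The barycenter and the directional
tails are maximized within an explicit one-parameter family
(Theorem~\ref{thm:abstract}).
\item We deduce the exact worst-case bias of the proximal estimator, and a
function that attains it for all $\delta>0$ at once (Theorem~\ref{thm:prox}).
\item We show that \eqref{eq:simple} is optimal up to a factor $1-1/n$. For
fixed $n\ge2$, the relative gap between the exact bound and \eqref{eq:CPV} has
order $(\mu/L)^{1/3}$ as $L/\mu\to\infty$ (Proposition~\ref{prop:size}).
\item Under the hypotheses of \cite{CPV} alone, we obtain an attained bound in
terms of the normalizing constant, which is always strictly smaller than the
bound given there (Theorem~\ref{thm:mass}). This covers projections onto convex
sets.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and states the classical tools.
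Section~\ref{sec:framework} defines two-sided dominance, and
Section~\ref{sec:abstract} proves the comparison theorem.
Section~\ref{sec:prox} applies it to the proximal estimator.
Section~\ref{sec:nonsmooth} treats nonsmooth objectives and projections, and
Section~\ref{sec:conclusions} lists open questions.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\mathbb B$ for the closed unit ball of $\R^n$, $d\omega$ for surface
measure on $\Sph$, and $\omega_{n-2}$ for the total measure of
$\mathbb S^{n-2}$, with $\omega_0=2$. The symbols $\iota_C$, $d_C$ and $\proj_C$
denote the $\{0,+\infty\}$-valued indicator of $C$, the distance to $C$ and the
projection onto $C$. A function is \emph{quasiconvex} if its sublevel sets are
convex. If $0<\int e^{-G/\delta}<\infty$, then $\sigma_\delta^G$ is the
probability measure with density proportional to $e^{-G/\delta}$, and
$\mathfrak m_\delta(G)$ is its mean. The number $c_n$ is the mean of the $\chi$
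distribution with $n$ degrees of freedom. It satisfies $c_n^2\le n$ and, for
$n\ge2$, $c_{n-1}c_n=n-1$.

Let $n\ge2$, and let $\theta(z)\in[0,\pi]$ be the angle between $z\ne0$ and
$e_1$. For $\alpha\in[0,\pi/2]$, consider the closed convex cone
$C_\alpha:=\{z:z_1\ge\|z\|\cos\alpha\}$ and its polar $C_\alpha^\circ$. By
Moreau's decomposition \cite{BC}, $z$ is the orthogonal sum of its projections
onto these two cones, and
\begin{equation}\label{eq:Ualpha}
U_\alpha(z):=\|\proj_{C_\alpha}(z)\|=d_{C_\alpha^\circ}(z)
=\|z\|\cos\big([\theta(z)-\alpha]_*\big).
\end{equation}

The \emph{cap radius} of a closed set $A\subset\Sph$ is the angular radius, in
$[0,\pi]$, of a spherical cap with the same measure as $A$. We use the
isoperimetric inequality of L\'evy and Schmidt (see \cite{FLM}; it is elementary
for $n=2$):
\begin{quote}
If $A$ has cap radius $\vartheta>0$, and a closed set $A'$ contains every point
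at angular distance less than $\gamma$ from $A$, then $A'$ has cap radius at
least $\min\{\vartheta+\gamma,\pi\}$.
\end{quote}
We also use Chebyshev's association inequality: two nondecreasing functions of a
real random variable have nonnegative covariance.

Call a Borel function of $(u,v)$ \emph{ascending} if it is nondecreasing in $u$
and nonincreasing in $v$. The following lemma is the planar FKG inequality
\cite{FKG,KR}; we recall its standard proof.

\begin{lemma}\label{lem:FKG}
Let $q$ be a probability density on $(0,\infty)^2$ or on $\R^2$ such that
\begin{equation}\label{eq:RR}
q(u,v)\,q(u',v')\le q(u,v')\,q(u',v)
\qquad\text{whenever } u\le u',\ v\le v'.
\end{equation}
If $g,h$ are ascending and $g,h,gh$ are $q$-integrable, then
$\E_q[gh]\ge\E_q[g]\,\E_q[h]$.
\end{lemma}

\begin{proof}
By truncation we may take $g,h$ bounded. Integrating \eqref{eq:RR} over
$v\le t<v'$ shows that the conditional probability of $\{v>t\}$ given $u$ is
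nonincreasing in $u$. Hence $\E_q[g\mid u]$ and $\E_q[h\mid u]$ are
nondecreasing in $u$. Chebyshev's inequality, first in $v$ and then in $u$,
gives $\E_q[gh]\ge\E_q\big[\E_q[g\mid u]\,\E_q[h\mid u]\big]\ge\E_q[g]\,\E_q[h]$.
\end{proof}

Condition \eqref{eq:RR} is preserved under products of nonnegative functions. It
holds for functions of one variable. It also holds for $H(h_1(u)+h_2(v))$ when
$H\ge0$ is log-concave and $h_1,h_2$ are nondecreasing, because
$H(r)H(r+x+y)\le H(r+x)H(r+y)$ for $x,y\ge0$.

\section{Two-Sided Radial Dominance Framework}\label{sec:framework}

Radial dominance in the sense of \cite{CPV} bounds the growth of $G$ along each
ray from below by a profile $\psi$. In this section we add an upper profile
$\Psi$, together with a condition that links different rays. We then check that
two-sided curvature bounds imply the new condition.

\begin{definition}
Let $\psi,\Psi\colon[0,\infty)\to[0,\infty)$ be continuous and vanish at $0$,
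and put $\eta:=\Psi-\psi$.
\begin{itemize}
\item The pair $(\psi,\Psi)$ is \emph{admissible} if $\eta$ is convex and
strictly increasing, $t\mapsto\Psi(\sqrt t)$ is convex, and
$\liminf_{r\to\infty}\psi(r)/r>0$.
\item Given an admissible pair, $G\colon\R^n\to\R$ satisfies \emph{two-sided
$(\psi,\Psi)$-dominance} if
\begin{equation}\label{eq:dom}
G(z)=\Psi(\|z\|)-\eta(U(z))
\end{equation}
for some quasiconvex $1$-Lipschitz function $U\colon\R^n\to[0,\infty)$ with
$U(0)=0$.
\item For $n\ge2$, the \emph{conical energies} are
$G_\alpha(z):=\Psi(\|z\|)-\eta(U_\alpha(z))$, $\alpha\in[0,\pi/2]$.
\end{itemize}
\end{definition}

Each $G_\alpha$ satisfies the condition, since $U_\alpha$ is the distance to a
convex cone. The next lemma explains the terminology.

\begin{lemma}\label{lem:rays}
If $G$ satisfies \eqref{eq:dom}, then for $0\le r_1\le r_2$ and $\omega\in\Sph$,
\[
\psi(r_2)-\psi(r_1)\le G(r_2\omega)-G(r_1\omega)\le\Psi(r_2)-\Psi(r_1).
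\]
In particular, $\sigma_\delta^G$ is well defined and has moments of all orders.
\end{lemma}

\begin{proof}
Put $u_i:=U(r_i\omega)$. Quasiconvexity gives $u_1\le\max\{U(0),u_2\}=u_2$. The
Lipschitz condition gives $u_1\le r_1$ and $u_2-u_1\le r_2-r_1$. As $\eta$ is
convex and increasing, $0\le\eta(u_2)-\eta(u_1)\le\eta(r_2)-\eta(r_1)$. For the
last assertion, note that $G\ge\psi(\|\cdot\|)$ grows at least linearly.
\end{proof}

\begin{proposition}\label{prop:curv}
Let $0<\mu<L<\infty$, and let $G\colon\R^n\to\R$ satisfy $\min G=G(0)=0$. If
$G-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-G$ are convex, then $G$
satisfies \eqref{eq:dom} for the admissible pair $\psi(r)=\frac\mu2r^2$,
$\Psi(r)=\frac L2r^2$.
\end{proposition}

\begin{proof}
Let $K:=(\frac L2\|\cdot\|^2-G)/(L-\mu)$. Both $K$ and $\frac12\|\cdot\|^2-K$
are convex. Hence $K$ is differentiable and
\[
K(z+h)\le K(z)+\langle\nabla K(z),h\rangle+\tfrac12\|h\|^2
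\qquad\text{for all } z,h .
\]
Since $K(0)=0$ and $\nabla K(0)=0$, we have $K\ge0$. Put $U:=\sqrt{2K}$, which
is quasiconvex and satisfies \eqref{eq:dom}. The choice $h=-\nabla K(z)$ gives
$\|\nabla K(z)\|\le U(z)$. The displayed inequality then yields
$U(z+h)^2\le(U(z)+\|h\|)^2$, so $U$ is $1$-Lipschitz.
\end{proof}

\section{Abstract Conical Comparison Bound}\label{sec:abstract}

We now show that the conical energies are extremal in the class just defined.

\begin{theorem}\label{thm:abstract}
Let $n\ge2$ and $\delta>0$. Let $G$ satisfy two-sided $(\psi,\Psi)$-dominance
for an admissible pair. Let $Z\sim\sigma_\delta^G$,
$Z^\alpha\sim\sigma_\delta^{G_\alpha}$ and $e\in\Sph$. Then the following hold,
with maxima taken over $\alpha\in[0,\pi/2]$.
\begin{enumerate}
\item[(i)] For every nondecreasing $g\colon\R\to\R$ of at most polynomial growth,
\[
\E\,g(\langle Z,e\rangle)\le\max\Big\{g(0),\ \max_\alpha\E\,g(Z_1^\alpha)\Big\}.
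\]
\item[(ii)] We have $\|\mathfrak m_\delta(G)\|\le\max_\alpha\E Z^\alpha_1$, and
$\mathbb P(\langle Z,e\rangle>s)\le\max_\alpha\mathbb P(Z_1^\alpha>s)$ for every
$s\ge0$.
\item[(iii)] Each bound in (ii) is attained by a conical energy, with $e=e_1$.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. Subtracting a constant from $G$ does not change
$\sigma_\delta^G$. The first lemma adapts this constant to a threshold $s$,
which will be the point where the test function changes sign.

\begin{lemma}\label{lem:normal}
Let $G$ satisfy \eqref{eq:dom} and let $s\ge0$. There are $c\ge0$, $\xi\in\Sph$
and a quasiconvex $1$-Lipschitz function $V\ge0$ such that
$G-c=\Psi(\|\cdot\|)-\eta\circ V$ and
\begin{equation}\label{eq:V}
\min\{s,\langle z,\xi\rangle\}\le V(z)\le\max\{s,\|z\|\}
\qquad\text{for all } z\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
The function $\eta$ is an increasing bijection of $[0,\infty)$. Put
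\[
c:=\eta(s)-\eta\big(\max\nolimits_{s\mathbb B}U\big)\ge0,\qquad
T(t):=\eta^{-1}(\eta(t)+c),\qquad V:=T\circ U .
\]
Since $T(t)\ge t$ and $\eta$ is convex,
$\eta(T(t)+h)-\eta(T(t))\ge\eta(t+h)-\eta(t)$ for $h\ge0$. This says that
$T(t+h)\le T(t)+h$. So $T$ is increasing and $1$-Lipschitz, and $V$ is
quasiconvex and $1$-Lipschitz. By construction $\max_{s\mathbb B}V=s$, which
gives the upper bound in \eqref{eq:V}.

Choose $z_0\in s\mathbb B$ with $V(z_0)=s$. The open convex set $\{V<s\}$ does
not contain $z_0$. Hence there is $\xi\in\Sph$ with
$\langle z,\xi\rangle<\langle z_0,\xi\rangle\le s$ on that set (any $\xi$ will
do if it is empty). Thus $V\ge s$ on the half-space
$\{\langle z,\xi\rangle\ge s\}$, and the Lipschitz condition gives the lower
bound.
\end{proof}

Fix $s$ and $V$ as in Lemma~\ref{lem:normal}. Write points of $Q:=(0,\infty)^2$
as $(u,v)=(R\cos\phi,R\sin\phi)$, with $R>0$ and $0<\phi<\pi/2$. Define
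\[
A(u,v):=\{\omega\in\Sph:V(R\omega)\ge u\},\qquad
\beta(u,v):=[\Theta(u,v)-\phi]_*,
\]
where $\Theta(u,v)$ is the cap radius of $A(u,v)$. The function $\Theta$ is
Borel by Fubini's theorem. If $V$ is replaced by $U_\alpha$, then
\eqref{eq:Ualpha} shows that $A(u,v)$ is the cap of radius $\phi+\alpha$ about
$e_1$, so that $\beta\equiv\alpha$. In general $\beta$ plays the role of a
variable aperture, and the next lemma shows that it varies monotonically.

\begin{lemma}\label{lem:aperture}
\begin{enumerate}
\item[(a)] If $u\le s$, then $\Theta(u,v)\ge\phi$.
\item[(b)] For each $v>0$, the function $\beta(\cdot,v)$ is nonincreasing.
\item[(c)] For each $u>s$, the function $\beta(u,\cdot)$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
(a): If $\langle\omega,\xi\rangle\ge\cos\phi$, then
$V(R\omega)\ge\min\{s,u\}=u$ by \eqref{eq:V}. So $A(u,v)$ contains a cap of
radius $\phi$.

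(b) and (c): Let $(u',v')\in Q$ have polar coordinates $(R',\phi')$. Assume
$u'<u$ and $v'=v$ in case (b), and $u'=u>s$ and $v'>v$ in case (c). In both
cases $\gamma:=\phi'-\phi>0$. Let $\omega\in A(u,v)$, and let $\omega'\in\Sph$
make an angle less than $\gamma$ with $\omega$. Put $z:=R\omega$ and
$z':=R'\omega'$. The law of cosines gives
\begin{equation}\label{eq:cos}
\|z-\tau z'\|<\|(u,v)-\tau(u',v')\|\qquad\text{for every }\tau>0 .
\end{equation}
We claim that $V(z')\ge u'$.

In case (b), \eqref{eq:cos} with $\tau=1$ gives $\|z-z'\|<u-u'$. Hence
$V(z')\ge V(z)-(u-u')\ge u'$.

In case (c), take $\tau:=v/v'\in(0,1)$ and $y:=(z-\tau z')/(1-\tau)$. The
right-hand side of \eqref{eq:cos} equals $(1-\tau)u$, so $\|y\|<u$. As $s<u$,
\eqref{eq:V} gives $V(y)<u$. Since $z=(1-\tau)y+\tau z'$, quasiconvexity gives
$u\le V(z)\le\max\{V(y),V(z')\}$. Therefore $V(z')\ge u=u'$.

By the claim, $A(u',v')$ contains every point at angular distance less than
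$\gamma$ from $A(u,v)$. We must show $\beta(u',v')\ge\beta(u,v)$, and may assume
$\beta(u,v)>0$. Then $\Theta(u,v)>0$, and the isoperimetric inequality yields
\[
\Theta(u',v')-\phi'\ge\min\{\Theta(u,v)-\phi,\ \pi-\phi'\}.
\]
Since $\pi-\phi'>\pi/2$, applying $[\,\cdot\,]_*$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
The maxima exist, because $\alpha\mapsto\E g(Z^\alpha_1)$ is continuous by
dominated convergence.

(i): After rotating, and dividing $G,\psi,\Psi$ by $\delta$, we may assume
$e=e_1$ and $\delta=1$. Subtract the right-hand side of (i) from $g$. Then
$g(0)\le0$ and
\[
\Phi(\alpha):=\int_{\R^n}g(z_1)e^{-G_\alpha(z)}\,dz\le0
\qquad\text{for all }\alpha\in[0,\pi/2],
\]
and we must prove $\int g(z_1)e^{-G(z)}dz\le0$. This is clear if $g\le0$.
Otherwise put $s:=\inf\{t:g(t)>0\}\in[0,\infty)$, so that
\begin{equation}\label{eq:sign}
g\le0\ \text{ on }(-\infty,s),\qquad g>0\ \text{ on }(s,\infty).
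\end{equation}
Take $c$, $V$, $\Theta$ and $\beta$ for this value of $s$, and set
$S:=e^c\int g(z_1)e^{-G(z)}dz$.

\smallskip\noindent\emph{Step 1 (symmetrization).}
By \eqref{eq:V}, the inequality $V(z)>\|z\|$ forces $\|z\|<s$, and then
$g(z_1)\le0$. Hence
\[
S\le\int_{\R^n}g(z_1)\,e^{-\Psi(\|z\|)+\eta(\min\{V(z),\|z\|\})}\,dz .
\]
Let $\eta'$ be the right derivative of $\eta$, which is positive on
$(0,\infty)$. For $z=R\omega$,
\[
e^{\eta(\min\{V(z),R\})}
=1+\int_0^R\eta'(u)e^{\eta(u)}\1_{\{V(R\omega)\ge u\}}\,du .
\]
Insert this identity and use polar coordinates. For fixed $u$, substitute
$v=\sqrt{R^2-u^2}$, so that $R\,dR=v\,dv$. This gives
\begin{equation}\label{eq:layer}
S\le S_0+\int_Qk(u,v)\,R^{n-2}\int_{A(u,v)}g(R\langle\omega,e_1\rangle)
\,d\omega\,du\,dv,
\end{equation}
where
\[
S_0:=\int_{\R^n}g(z_1)e^{-\Psi(\|z\|)}dz,\qquad
k(u,v):=v\,\eta'(u)\,e^{\eta(u)-\Psi(R)} .
\]
All integrals here and below converge absolutely, because
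$\int_QkR^j=\int_0^\infty R^{j+1}(e^{-\psi(R)}-e^{-\Psi(R)})\,dR<\infty$ for
every $j\ge0$.

Since $g$ is nondecreasing, the inner integral in \eqref{eq:layer} does not
decrease when $A(u,v)$ is replaced by the cap of equal measure about $e_1$. Put
\[
F(R,\vartheta):=\omega_{n-2}\int_0^\vartheta
g(R\cos\theta)(R\sin\theta)^{n-2}\,d\theta .
\]
We obtain
\begin{equation}\label{eq:sym}
S\le S_0+\int_Qk\,F(R,\Theta),\qquad
\Phi(\alpha)=S_0+\int_Qk\,F(R,\phi+\alpha).
\end{equation}
The second formula is the same computation for $U_\alpha$, for which each step
is an equality.

\smallskip\noindent\emph{Step 2 (a monotone aperture).}
Define $\hat\beta(u,v):=\beta(u,v)$ for $u>s$, and
$\hat\beta(u,v):=\lim_{u'\downarrow s}\beta(u',v)$ for $u\le s$. By
Lemma~\ref{lem:aperture}(b) and (c), the function $-\hat\beta$ is ascending on
$Q$, and $0\le\hat\beta\le\beta$. We claim that
\begin{equation}\label{eq:clip}
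F(R,\Theta)\le F(R,\phi+\hat\beta).
\end{equation}
Suppose $u>s$. By \eqref{eq:sign}, the integrand of $F$ is nonnegative for
$\theta<\phi$, where $R\cos\theta>u>s$. It is nonpositive for
$\theta>\phi+\pi/2$, where $R\cos\theta<0$. As $\phi+\hat\beta$ is the point of
$[\phi,\phi+\pi/2]$ nearest to $\Theta$, \eqref{eq:clip} follows. Suppose next
$u\le s$. Then $\phi\le\phi+\hat\beta\le\Theta$ by Lemma~\ref{lem:aperture}(a),
and the integrand is nonpositive for $\theta>\phi$, where $R\cos\theta<u\le s$.
Again \eqref{eq:clip} follows.

For $\alpha\in[0,\pi/2]$, define on $Q$
\[
t_\alpha:=R\cos(\phi+\alpha)=u\cos\alpha-v\sin\alpha,\qquad
r_\alpha:=R\sin(\phi+\alpha)=u\sin\alpha+v\cos\alpha>0 .
\]
Let $N_\alpha:=\omega_{n-2}\int_Qk\,r_\alpha^{n-2}$. Let $\E_\alpha$ denote
expectation for the probability density
$q_\alpha:=\omega_{n-2}k\,r_\alpha^{n-2}/N_\alpha$, and put
\[
D_\alpha:=\{\hat\beta>\alpha\},\qquad
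J(\alpha):=N_\alpha\E_\alpha[g(t_\alpha)],\qquad
P(\alpha):=\E_\alpha[\1_{D_\alpha}].
\]
Substituting $\theta=\phi+\alpha$ in $F$, we get from \eqref{eq:sym} and
\eqref{eq:clip} that
\begin{equation}\label{eq:slices}
S\le\Phi(0)+\int_0^{\pi/2}N_\alpha\E_\alpha\big[g(t_\alpha)\1_{D_\alpha}\big]d\alpha,
\qquad
\Phi(\alpha)=\Phi(0)+\int_0^\alpha J(\alpha')\,d\alpha'.
\end{equation}

\smallskip\noindent\emph{Step 3 (two correlation inequalities).}
Up to factors depending on one variable, $q_\alpha$ is the product of
$e^{-\Psi(R)}$, a log-concave function of $u^2+v^2$, and $r_\alpha^{n-2}$, a
log-concave function of $u\sin\alpha+v\cos\alpha$. So $q_\alpha$ satisfies
\eqref{eq:RR}. The functions $g(t_\alpha)$ and $-\1_{D_\alpha}$ are ascending,
and Lemma~\ref{lem:FKG} gives
\begin{equation}\label{eq:FKG1}
N_\alpha\E_\alpha\big[g(t_\alpha)\1_{D_\alpha}\big]\le P(\alpha)J(\alpha).
\end{equation}
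Next, let $0\le\alpha<\alpha'\le\pi/2$. The ratio
\[
r_{\alpha'}/r_\alpha=\cos(\alpha'-\alpha)+\sin(\alpha'-\alpha)\cot(\phi+\alpha)
\]
is decreasing in $\phi=\arctan(v/u)$. Hence $q_{\alpha'}/q_\alpha$ is ascending.
Using $D_{\alpha'}\subset D_\alpha$ and Lemma~\ref{lem:FKG} again, we find
\[
P(\alpha')\le\E_\alpha\Big[\frac{q_{\alpha'}}{q_\alpha}\1_{D_\alpha}\Big]
\le\E_\alpha\Big[\frac{q_{\alpha'}}{q_\alpha}\Big]P(\alpha)=P(\alpha).
\]

\smallskip\noindent\emph{Step 4 (a mixture of cones).}
The function $P$ is nonincreasing, with values in $[0,1]$. So for each
$y\in(0,1)$ the set $\{P>y\}$ is, up to endpoints, an interval
$[0,\alpha_y]\subset[0,\pi/2]$. By \eqref{eq:slices} and \eqref{eq:FKG1},
\[
S\le\Phi(0)+\int_0^{\pi/2}PJ
=\int_0^1\Big(\Phi(0)+\int_0^{\alpha_y}J\Big)dy
=\int_0^1\Phi(\alpha_y)\,dy\le0 .
\]
This proves (i).

(ii): On each sphere centered at $0$, the function $G_\alpha$ is nondecreasing
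in $\theta(z)$. Hence $\E Z_1^\alpha\ge0$. Apply (i) with $g(t)=t$ and maximize
over $e$. For the tails, apply (i) with $g=\1_{(s,\infty)}$.

(iii): By rotational symmetry,
$\mathfrak m_\delta(G_\alpha)=(\E Z_1^\alpha)e_1$. For each bound, take
$G=G_\alpha$ with a maximizing $\alpha$.
\end{proof}

\section{Exact Worst-Case Bias of the Proximal Estimator}\label{sec:prox}

For quadratic profiles the conical energies are homogeneous of degree two, and
their barycenters reduce to the angular integrals in \eqref{eq:B}. In the
following statement $\rho$ may be negative, which covers strongly convex $f$.

\begin{theorem}\label{thm:prox}
Let $n\ge1$, $\rho\in\R$ and $\ell>-\rho$. Let $f\colon\R^n\to\R$ be such that
$f+\frac\rho2\|\cdot\|^2$ and $\frac\ell2\|\cdot\|^2-f$ are convex. Let
$\lambda>0$ satisfy $\lambda\rho<1$, and put $\mu:=\frac1\lambda-\rho$ and
$L:=\frac1\lambda+\ell$. Then, for all $x\in\R^n$ and $\delta>0$,
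\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le\sqrt\delta\,B_n(\mu,L)
\le c_n\sqrt\delta\,\Big(\frac1{\sqrt\mu}-\frac1{\sqrt L}\Big).
\]
Moreover, for each $x$ the function
\begin{equation}\label{eq:extremal}
f(y)=-\frac\rho2\|y-x\|^2+\frac{\ell+\rho}2\,d_C(y-x)^2
\end{equation}
satisfies the hypotheses and gives equality in the first inequality for every
$\delta>0$. Here $C=C_\alpha$ with $\alpha$ a maximizer in \eqref{eq:B} if
$n\ge2$, and $C=[0,\infty)$ if $n=1$.
\end{theorem}

In the rest of this section we write $a:=\mu^{-1/2}$ and $b:=L^{-1/2}$.

\begin{proof}
Let $p:=\prox_{\lambda f}(x)$ and $G(z):=F_x(p+z)-F_x(p)$. Then
$m_\delta(x)-p=\mathfrak m_\delta(G)$, and $G$ satisfies the hypotheses of
Proposition~\ref{prop:curv}.

\emph{First inequality.} Let $n\ge2$. By Moreau's decomposition and
\eqref{eq:Ualpha},
\[
G_\alpha(z)=\frac\mu2\|z\|^2+\frac{L-\mu}2\,d_{C_\alpha}(z)^2
=\frac12w_\alpha(\theta(z))\|z\|^2 .
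\]
Integrating over the radius shows that
$\max_\alpha\E Z_1^\alpha=\sqrt\delta\,B_n(\mu,L)$, and
Theorem~\ref{thm:abstract}(ii) applies.

Let $n=1$, and put $G_*(z):=\frac\mu2z^2$ for $z\ge0$ and $G_*(z):=\frac L2z^2$
for $z<0$. Then $G'\ge G_*'$, so $e^{-(G-G_*)/\delta}$ is nonincreasing.
Chebyshev's inequality gives
\[
\mathfrak m_\delta(G)\le\mathfrak m_\delta(G_*)
=\frac{\delta(a^2-b^2)}{\sqrt{\pi\delta/2}\,(a+b)}=c_1\sqrt\delta\,(a-b).
\]
The same argument applies to $z\mapsto G(-z)$.

\emph{Equality.} The function \eqref{eq:extremal} satisfies the hypotheses,
because $d_C^2$ and $\|\cdot\|^2-d_C^2=d_{C^\circ}^2$ are convex. For this
function $p=x$, and $G$ equals $G_\alpha$ or $G_*$.

\emph{Second inequality.} For $n=1$ it is an equality by definition. Let $n\ge2$
and $\delta=1$. Write $z=z^++z^-$, where $z^+$ and $z^-$ are the projections
onto $C_\alpha$ and $C_\alpha^\circ$. Then
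$2G_\alpha(z)=\mu\|z^+\|^2+L\|z^-\|^2$ and $\nabla G_\alpha(z)=\mu z^++Lz^-$, so
\[
z-ab\,\nabla G_\alpha(z)=(a-b)\Big(\frac{z^+}a-\frac{z^-}b\Big).
\]
This vector has norm $(a-b)\sqrt{2G_\alpha(z)}$. Integration by parts gives
$\E\nabla G_\alpha(Z^\alpha)=0$. By homogeneity, $\sqrt{2G_\alpha(Z^\alpha)}$
has the $\chi$ distribution with $n$ degrees of freedom, conditionally on the
direction of $Z^\alpha$. Therefore $\|\E Z^\alpha\|\le(a-b)c_n$ for every
$\alpha$.
\end{proof}

\begin{remark}[The endpoint $L=\infty$]
Theorem~\ref{thm:prox} implies \eqref{eq:CPV} for every lower semicontinuous
$\rho$-weakly convex $f$ whose domain has nonempty interior. Indeed, the
recentered objective is $G=\frac\mu2\|\cdot\|^2+H$, where $H$ is convex and
lower semicontinuous and $H\ge0=H(0)$. The Moreau envelope $H_L$ of $H$ with
index $1/(L-\mu)$ is convex and nonnegative, vanishes at $0$, has an
$(L-\mu)$-Lipschitz gradient, and increases to $H$ as $L\to\infty$ \cite{BC}.
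Apply the theorem to the objective $\frac\mu2\|\cdot\|^2+H_L$ and use dominated
convergence.
\end{remark}

\begin{remark}[Lipschitz gradients]
If $\nabla f$ is $\ell$-Lipschitz and $\lambda\ell<1$, we may take $\rho=\ell$.
The covariance estimate used in \cite[Section~3]{NLMV}, combined with the
identity $\nabla F_x(m_\delta(x))=\nabla f(m_\delta(x))-\E\nabla f(Y)$ for
$Y\sim\sigma_\delta^{F_x}$, bounds the bias by $\ell\mu^{-3/2}\sqrt{n\delta}$.
Since $a-b<(L-\mu)/(2\mu^{3/2})=\ell\mu^{-3/2}$, the bound \eqref{eq:simple} is
strictly smaller than this one as well. The function \eqref{eq:extremal} shows
that a Lipschitz gradient, unlike a Lipschitz Hessian, does not improve the
order $\sqrt\delta$.
\end{remark}

The next result describes the exact constant for large $n$ and for large
$L/\mu$.

\begin{proposition}\label{prop:size}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] For all $0<\mu<L<\infty$,
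\[
\Big(1-\frac1n\Big)c_n(a-b)\le c_{n-1}(a-b)\le B_n(\mu,L)\le c_n(a-b).
\]
\item[(ii)] Let
$j_n:=\int_0^\infty\big((1+x^2)^{-n/2}-(1+x^2)^{-(n+1)/2}\big)dx$. For fixed
$n$, as $\kappa:=L/\mu\to\infty$,
\[
1-\frac{\sqrt\mu\,B_n(\mu,L)}{c_n}\ \sim\
\frac{3(n-1)}{2(n+1)}\big((n+1)j_n\big)^{2/3}\kappa^{-1/3}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i): The first inequality follows from $c_{n-1}c_n=n-1$ and $c_n^2\le n$. The
last is part of Theorem~\ref{thm:prox}. For the middle one, take $\delta=1$ and
$\tan^2\alpha=b/a$. Put $t:=z_1$, $r:=\|(z_2,\dots,z_n)\|$,
$u:=t\cos\alpha+r\sin\alpha$ and $v:=r\cos\alpha-t\sin\alpha$. Expanding the
squares shows that
\[
G^\flat:=\frac{\mu u^2+Lv^2}2
=\frac1{2ab}\Big(\Big(t-\frac{a-b}{\sqrt{ab}}\,r\Big)^2+r^2\Big).
\]
Let $q$ be the probability density on $\R^2$ proportional to
$e^{-G^\flat}r^{n-2}\1_{\{r>0\}}$. The second expression for $G^\flat$ gives
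$\E_qr=\sqrt{ab}\,c_{n-1}$ and $\E_qt=(a-b)c_{n-1}$. The first shows that $q$
satisfies \eqref{eq:RR} in the variables $(u,v)$, since
$r=u\sin\alpha+v\cos\alpha$. On $\{r>0\}$ we have
\[
G^\flat-G_\alpha=h:=\frac{L-\mu}2\big(\min\{v,0\}^2-\min\{u,0\}^2\big).
\]
Both $e^h$ and $t=u\cos\alpha-v\sin\alpha$ are ascending on $\R^2$. By
Lemma~\ref{lem:FKG},
\[
B_n(\mu,L)\ge\E Z_1^\alpha=\frac{\E_q[te^h]}{\E_q[e^h]}\ge\E_qt=(a-b)c_{n-1}.
\]

(ii): By scaling, take $\mu=1$, and put $\varepsilon:=(L-1)^{-1/2}$. Then
$1-B_n/c_n=\min_\alpha I_1(\alpha)/I_0(\alpha)$, where
\[
I_0:=\int_0^\pi w_\alpha^{-n/2}\sin^{n-2}\theta\,d\theta,\qquad
I_1:=\int_0^\pi\big(1-w_\alpha^{-1/2}\cos\theta\big)
w_\alpha^{-n/2}\sin^{n-2}\theta\,d\theta .
\]
On $[0,\alpha]$ we have $w_\alpha=1$. On $[\alpha,\pi]$, substitute
$\theta=\alpha+\varepsilon x$. Then $w_\alpha\to1+x^2$ as $\varepsilon\to0$,
while $w_\alpha\ge1+x^2/\pi^2$ and
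$\sin\theta\le\max\{\alpha,\varepsilon\}(1+x)$. The function
$(1+x)^{n-2}(1+x^2/\pi^2)^{-n/2}$ is integrable on $(0,\infty)$, which justifies
the limits below. Every sequence of pairs $(\varepsilon,\alpha)$ with
$\varepsilon\to0$ has a subsequence of one of three types.
\begin{itemize}
\item If $\alpha\to\alpha_0>0$, the interval $[\alpha,\pi]$ contributes
$O(\varepsilon)$ to both integrals, and $I_1/I_0$ has a positive limit.
\item If $\alpha/\varepsilon\to y<\infty$, then $I_0=O(\varepsilon^{n-1})$ and
\[
\frac{I_1}{\varepsilon^{n-1}}\to
\int_0^\infty\big((1+x^2)^{-n/2}-(1+x^2)^{-(n+1)/2}\big)(y+x)^{n-2}dx>0 .
\]
So $I_1/I_0$ stays away from zero.
\item If $\alpha\to0$ and $\alpha/\varepsilon\to\infty$, then
$I_0\sim\frac{\alpha^{n-1}}{n-1}$ and
$I_1\sim\frac{\alpha^{n+1}}{2(n+1)}+j_n\varepsilon\alpha^{n-2}$. Hence
\[
\frac{I_1}{I_0}\sim(n-1)\Big(\frac{\alpha^2}{2(n+1)}+\frac{j_n\varepsilon}\alpha\Big).
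\]
\end{itemize}
The last expression is minimal at $\alpha^3=(n+1)j_n\varepsilon$, a choice of
the third type. Its value there is
$\frac{3(n-1)}{2(n+1)}((n+1)j_n\varepsilon)^{2/3}$, which tends to zero.
Minimizers of $I_1/I_0$ must therefore be of the third type. Since
$\varepsilon\sim\kappa^{-1/2}$, the result follows.
\end{proof}

\begin{example}
For $n=2$, the plane splits into $C_\alpha$, $C_\alpha^\circ$ and two
right-angled sectors, and $G_\alpha$ is a quadratic form on each piece. Adding
the four Gaussian integrals gives
\begin{align*}
\textstyle\int e^{-G_\alpha}&=2\alpha a^2+\pi ab+(\pi-2\alpha)b^2,\\
\textstyle\int z_1e^{-G_\alpha}&=\sqrt{2\pi}\,(a^2-b^2)(a\sin\alpha+b\cos\alpha).
\end{align*}
Therefore
\[
B_2(\mu,L)=\sqrt{\frac\pi2}\,(a-b)\max_{0\le\alpha\le\pi/2}
\frac{a\sin\alpha+b\cos\alpha}{a\alpha+b(\pi/2-\alpha)} .
\]
For $\mu=1$ and $L=4$, the maximum is reached near $\alpha=0.69$ and
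$B_2\approx0.567$. The constant in \eqref{eq:CPV} is $c_2\approx1.253$.
\end{example}

\section{Nonsmooth Objectives and the Projection Estimator}\label{sec:nonsmooth}

Without an upper curvature bound, the thin cones that saturate \eqref{eq:CPV}
are allowed, but they carry little mass. In this section we quantify this
observation under the one-sided condition of \cite[Theorem~4.1]{CPV}.

Let $n\ge2$. Let $\psi\colon[0,\infty)\to[0,\infty)$ be convex, nondecreasing
and not identically zero, with $\psi(0)=0$. Let $W$ have density proportional to
$e^{-\psi(\|z\|)/\delta}$. The bound of \cite[Theorem~4.1]{CPV} reads
$\|\mathfrak m_\delta(G)\|\le\E\|W\|$. For $\zeta\in(0,1]$, define $K_\zeta$ as
the following set with $\mathbb P(W\in K_\zeta)=\zeta$: a cone $C_\alpha$ if
$\zeta\le\frac12$, a half-space $\{z_1\ge s\}$ with $s<0$ if $\frac12<\zeta<1$,
and $\R^n$ if $\zeta=1$.

\begin{theorem}\label{thm:mass}
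Let $G\colon\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous with $G(0)=0$.
Assume that $r\mapsto G(r\omega)-\psi(r)$ is nondecreasing on $[0,\infty)$ for
every $\omega\in\Sph$, and that
\[
\zeta:=\frac{\int e^{-G(z)/\delta}dz}{\int e^{-\psi(\|z\|)/\delta}dz}>0 .
\]
Then $\zeta\le1$ and
\[
\|\mathfrak m_\delta(G)\|\le\E[W_1\mid W\in K_\zeta]<\E\|W\| .
\]
For every $\zeta$, the first inequality is an equality for
$G=\psi(\|\cdot\|)+\iota_{K_\zeta}$.
\end{theorem}

\begin{proof}
The function $\Lambda:=e^{-(G-\psi(\|\cdot\|))/\delta}$ takes values in $[0,1]$
and is nonincreasing along rays. We have $\E\Lambda(W)=\zeta$ and
$\E[W\Lambda(W)]=\zeta\,\mathfrak m_\delta(G)$. If $\zeta=1$, then $\Lambda=1$
almost everywhere and the mean is zero. Let $\zeta<1$, and rotate so that the
mean is a nonnegative multiple of $e_1$. It suffices to find $s\in\R$ with
\begin{equation}\label{eq:bathtub}
\E[(W_1-s)\Lambda(W)]\le\E[(W_1-s)\1_{K_\zeta}(W)].
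\end{equation}
If $K_\zeta=\{z_1\ge s\}$, this holds pointwise; it is the classical bathtub
principle. If $K_\zeta=C_\alpha$, put $R:=\|W\|$ and $s:=(\E R)\cos\alpha\ge0$.
For each fixed $\omega\in\Sph$, with $t:=\langle\omega,e_1\rangle$,
\[
\E[(tR-s)\Lambda(R\omega)]\le\max\{t\,\E R-s,0\}=(t\,\E R-s)\1_{C_\alpha}(\omega).
\]
Indeed, for $t<0$ the left-hand side is nonpositive. For $t\ge0$ it is at most
$(t\,\E R-s)\,\E\Lambda(R\omega)$, by Chebyshev's inequality. The direction of
$W$ is uniform and independent of $R$, so averaging over $\omega$ gives
\eqref{eq:bathtub}.

The set $K_\zeta$ is closed, convex and contains $0$. So
$\psi(\|\cdot\|)+\iota_{K_\zeta}$ satisfies the hypotheses, and it gives
equality. Finally,
$\E[W_1\mid W\in K_\zeta]<\E[\|W\|\mid W\in K_\zeta]\le\E\|W\|$, where the last
step is Chebyshev's inequality on each ray.
\end{proof}

With $\psi(r)=\frac\mu2r^2$, the theorem applies to the recentered objective of
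every $f$ covered by \eqref{eq:CPV}. For projections, $\zeta$ is a rescaled
acceptance probability.

\begin{corollary}
Let $C\subset\R^n$ be closed and convex with nonempty interior, let
$Y\sim\mathcal N(x,\delta I)$, and put
$\zeta:=e^{d_C(x)^2/(2\delta)}\,\mathbb P(Y\in C)$. Then, with
$W\sim\mathcal N(0,\delta I)$,
\[
\big\|\E[Y\mid Y\in C]-\proj_C(x)\big\|\le\E[W_1\mid W\in K_\zeta]<c_n\sqrt\delta .
\]
The first inequality is an equality for $C=x+K_\zeta$.
\end{corollary}

\begin{proof}
Let $p:=\proj_C(x)$ and
$G(z):=\frac12\|z\|^2+\langle z,p-x\rangle+\iota_C(p+z)$. The function
$G-\frac12\|\cdot\|^2$ is convex, nonnegative and zero at $0$, hence
nondecreasing along rays. Also
$G(z)=\frac12\|p+z-x\|^2-\frac12d_C(x)^2$ when $p+z\in C$, which identifies
$\zeta$. Apply Theorem~\ref{thm:mass} with $\psi(r)=r^2/2$.
\end{proof}

\section{Conclusions and Open Questions}\label{sec:conclusions}

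When the curvature of the proximal objective lies between $\mu$ and $L$, the
largest possible bias of the barycentric estimator is $\sqrt\delta\,B_n(\mu,L)$,
and a regularized circular cone attains it. As $n\to\infty$ this value is
asymptotic to $\sqrt{n\delta}\,(\mu^{-1/2}-L^{-1/2})$, uniformly in $\mu$ and
$L$. Equivalently, $B_n(\mu,L)$ is the largest distance between the mean and the
mode of a density on $\R^n$ whose potential is $\mu$-strongly convex and has an
$L$-Lipschitz gradient.

Two questions are left open. We have not shown that the extremal energy is
unique up to rotation. Also, convexity of $t\mapsto\Psi(\sqrt t)$ is used only
to verify \eqref{eq:RR}, and we do not know whether
Theorem~\ref{thm:abstract} holds for upper profiles of subquadratic growth.

\begin{thebibliography}{99}

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
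Springer, 2nd edition, 2017.

\bibitem{CPV} G.~Contador, P.~P\'erez-Aros, and E.~Vilches.
Sharp bounds for stochastic proximal and projection estimators via radial
dominance. arXiv:2607.08670, 2026.

\bibitem{DL} J.~Darbon and G.~P. Langlois.
On Bayesian posterior mean estimators in imaging sciences and Hamilton--Jacobi
partial differential equations. arXiv:2003.05572, 2020.

\bibitem{DCF} N.~Di, E.~C. Chi, and S.~Wu Fung.
Operator splitting with Hamilton--Jacobi-based proximals.
arXiv:2601.22370, 2026.

\bibitem{FLM} T.~Figiel, J.~Lindenstrauss, and V.~D. Milman.
The dimension of almost spherical sections of convex bodies.
\emph{Acta Math.}, 139:53--94, 1977.

\bibitem{FKG} C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre.
Correlation inequalities on some partially ordered sets.
\emph{Comm. Math. Phys.}, 22:89--103, 1971.

\bibitem{KR} S.~Karlin and Y.~Rinott.
Classes of orderings of measures and related correlation inequalities. I.
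Multivariate totally positive distributions.
\emph{J. Multivariate Anal.}, 10:467--498, 1980.

\bibitem{MPV} D.~Morales, P.~P\'erez-Aros, and E.~Vilches.
Convergence rates for stochastic proximal and projection estimators.
arXiv:2602.06750, 2026.

\bibitem{NLMV} E.~Naldi, H.~Labarri\`ere, C.~Molinari, and S.~Villa.
Convergence of zeroth-order proximal point algorithms in the high-temperature
regime. arXiv:2605.11929, 2026.

\bibitem{OHF} S.~Osher, H.~Heaton, and S.~Wu Fung.
A Hamilton--Jacobi-based proximal operator.
\emph{Proc. Natl. Acad. Sci. USA}, 120(14), 2023.

\bibitem{TFHO} R.~J. Tibshirani, S.~Wu Fung, H.~Heaton, and S.~Osher.
Laplace meets Moreau: smooth approximation to infimal convolutions using
Laplace's method. \emph{J. Mach. Learn. Res.}, 26, 2025.

\end{thebibliography}

\end{document}
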